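\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\mFDR}{\mathrm{mFDR}}
\newcommand{\eqD}{\overset{D}{=}}

\title{\bf\Large A short proof of false discovery rate control
with applications to functional knockoffs selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

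\begin{abstract}
Functional model-X knockoffs select among curve-valued covariates while
controlling the false discovery rate (FDR) at every sample size. The standard
proofs of such a guarantee use either optional stopping or a comparison of
leave-one-out thresholds. In this paper, we give a proof of a few lines that
needs neither. Changing the sign of a selected statistic produces a negative
statistic beyond one explicit auxiliary threshold. As a result, the FDR equals
the mean of a ratio which is at most the target level by the definition of that
threshold. The same computation covers the modified FDR, and allows ties and
zeros. We also show by an example that the exchangeability hypothesis has to be
read jointly over subjects, and we verify it for principal component scores
obtained by pooling original and knockoff curves. Functional linear regressions
with scalar and functional responses serve as applications.
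\end{abstract}

\section{Introduction}
\label{sec:intro}

When a few covariates are selected from many, a standard measure of reliability
is the false discovery rate (FDR) of Benjamini and Hochberg (1995). The knockoff
filter of Barber and Cand\`es (2015) controls it without $p$-values, by letting
each covariate compete with an artificial copy. Cand\`es et al.\ (2018) extended
the filter to random designs. Qiao, Long and Li (2024), hereafter QLL, carried
it over to functional covariates through functional principal components
analysis (FPCA). Their main result, Theorem~1, says that if the estimated scores
of null covariates are exchangeable with those of their knockoffs, then the
knockoff+ filter controls the FDR and the knockoff filter controls a modified
FDR, whatever the sample size.

Two arguments for results of this kind are in common use. The first, due to
Barber and Cand\`es (2015), conditions on the magnitudes of the statistics and
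orders them, verifies that a ratio of null counts is a reverse supermartingale,
applies optional stopping, and evaluates a binomial expectation; see Hemerik
(2026) for a recent account. QLL rely on it through Theorem~3.4 of Cand\`es et
al.\ (2018). The e-value formulation of Ren and Barber (2024) takes the
resulting bound on the ratio as an input.

The second argument is the leave-one-out proof of Barber, Cand\`es and Samworth
(2020), used recently by Zhang (2026). It is the simplest earlier proof we know
and the closest to ours. It bounds the same ratio by attaching a threshold to
each covariate, flipping one sign at a time, and proving a lemma that compares
the thresholds in pairs. Leaving out one hypothesis is an older device for the
Benjamini--Hochberg procedure (e.g., Ferreira and Zwinderman, 2006). Soloff
(2026) follows a single flip by a deterministic bound, for a different procedure
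and the boundary FDR. Deng and Fu (2026) embed the filter in a randomized
Benjamini--Hochberg framework. They also report three proofs of the knockoff+
bound in a supplement, which we have not seen.

The goal of this paper is to prove Theorem~1 of QLL directly from the
definitions. We make two contributions. First, we show that a single flip
converts the error rate \emph{exactly} into the mean of a quantity that never
exceeds the target level. The idea is as follows. With $R(t)$ statistics at or
above $t$ and $N(t)$ at or below $-t$, knockoff+ at level $q$ uses the least $t$
with
\[
N(t)+1\le qR(t).
\]
Changing the sign of a selected statistic moves one count from $R$ to $N$. In
terms of the new counts, the same threshold is therefore the least $t$ with
\[
N(t)\le q\{R(t)+1\}.
\]
This rule does not mention which sign was changed, and the inequality defining
it is the bound we want. The single flip is taken from Barber, Cand\`es and
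Samworth (2020). To our knowledge, the use of the second rule and the resulting
identity are new.

Second, we settle how the hypothesis of the theorem has to be read. QLL display
their exchangeability condition for one subject at a time, but their proofs use
it for all subjects together. We prove the theorem under the joint reading, and
show that it is false under the subject-by-subject reading. We also show that
FPCA of the pooled original and knockoff curves always satisfies the joint
condition. The power theorems and the graph-level results of QLL are outside our
scope.

Section~\ref{sec:method} sets up the framework, states the theorem and compares
the proofs. Section~\ref{sec:scores} discusses the construction of exchangeable
scores, and Section~\ref{sec:app} treats two regression models. The proofs are
collected in the Supplementary Material, where Section~\ref{pf:main} is the
entire proof of the main theorem.

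\medskip\noindent
{\bf Notation}. We write $[p]=\{1,\dots,p\}$, $a\vee b=\max\{a,b\}$, $|A|$ for
the size of a set $A$, $I(\cdot)$ for an indicator and $\eqD$ for equality in
law. The inner product, norm and tensor product of $L_2(\mathcal U)$, with
$\mathcal U$ a compact interval, are $\langle\cdot,\cdot\rangle$, $\|\cdot\|$
and $\otimes$. We use the conventions $\min\emptyset=\infty$, $0/0=0$ and
$1/0=\infty$. All statistics and selection rules are taken to be measurable.

\section{Functional knockoffs selection framework}
\label{sec:method}

\subsection{Definition}

Let $\bX=(X_1,\dots,X_p)$, where $X_j$ is a random element of a separable
Hilbert space $\mathcal H_j\subseteq L_2(\mathcal U)$, and let $Y$ be a scalar
or functional response. The index $j$ is \emph{null} if $X_j$ and $Y$ are
independent given $X_{-j}=(X_k)_{k\ne j}$. As in QLL, $S^c$ denotes the set of
null indices.

\begin{definition}[Cand\`es et al., 2018; QLL]
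\label{def:ko}
We call $\widetilde\bX=(\widetilde X_1,\dots,\widetilde X_p)$ functional model-X
knockoffs if (i) for each $j$, exchanging $X_j$ with $\widetilde X_j$ preserves
the law of $(\bX,\widetilde\bX)$, and (ii) $\widetilde\bX$ is independent of $Y$
given $\bX$.
\end{definition}

The sample consists of $n$ independent copies $(\bX_i,\widetilde\bX_i,Y_i)$ of
$(\bX,\widetilde\bX,Y)$. Given an estimated mean $\hat\mu_j$ and estimated
eigenfunctions $\hat\phi_{j1},\dots,\hat\phi_{jd_j}$, the curves are reduced to
the scores
\begin{equation}
\label{eq:scores}
\widehat\bxi_{ij}
=\big(\langle X_{ij}-\hat\mu_j,\hat\phi_{jl}\rangle\big)_{l\in[d_j]},
\qquad
\check\bxi_{ij}
=\big(\langle\widetilde X_{ij}-\hat\mu_j,\hat\phi_{jl}\rangle\big)_{l\in[d_j]}.
\end{equation}
Each response is replaced by a quantity $\widetilde Y_i$ computed from
$Y_1,\dots,Y_n$, such as $Y_i$ itself or its estimated scores. Write
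$\cD_i=\{(\widehat\bxi_{ij},\check\bxi_{ij})_{j\in[p]},\widetilde Y_i\}$ and
$\cD=(\cD_1,\dots,\cD_n)$. Let $\cD^{(j)}$ be $\cD$ with $\widehat\bxi_{ij}$ and
$\check\bxi_{ij}$ exchanged for all $i\in[n]$.

\begin{condition}
\label{cond:ex}
For each $j\in S^c$, $\cD^{(j)}\eqD\cD$.
\end{condition}

This is Condition~1 of QLL in the form used in the proofs of their Lemma~1. They
swap subsets of $S^c$ and condition on the responses, which is equivalent. When
$\cD_1,\dots,\cD_n$ are independent, it is also equivalent to the
subject-by-subject statement
\begin{equation}
\label{eq:row}
\cD_i^{(j)}\eqD\cD_i\quad\text{for each } i\in[n]\text{ and }j\in S^c.
\end{equation}
Without independence, (\ref{eq:row}) gives no FDR guarantee at all; see
Proposition~\ref{prop:counter}.

\subsection{Feature statistics}

From $\cD$ one computes importance measures $Z_j$ and $\widetilde Z_j$ of the
$j$th covariate and its knockoff. As always for knockoffs, they treat the two
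alike: passing to $\cD^{(j)}$ exchanges $Z_j$ with $\widetilde Z_j$ and leaves
the other measures unchanged. Set $W_j=w_j(Z_j,\widetilde Z_j)$ with $w_j$
antisymmetric, and $\bW=(W_1,\dots,W_p)$. Thus passing to $\cD^{(j)}$ changes
the sign of $W_j$ and nothing else in $\bW$.

Let $\cM=\{|W_k|:k\in[p]\}\setminus\{0\}$, and for $t\in(0,\infty]$ let
\[
R(t)=|\{k:W_k\ge t\}|,\qquad N(t)=|\{k:W_k\le-t\}|.
\]
At level $q$, the knockoff filter ($\delta=0$) and the knockoff+ filter
($\delta=1$) select
\[
\widehat S_\delta=\{j:W_j\ge T_\delta\},\qquad
T_\delta=\min\{t\in\cM:\delta+N(t)\le qR(t)\}.
\]
This agrees with the ratio form $\{\delta+N(t)\}/R(t)\le q$ in QLL, because
$N(t)+R(t)\ge1$ on $\cM$. The two error rates are
\[
\FDR=\E\left[\frac{|\widehat S_1\cap S^c|}{|\widehat S_1|\vee1}\right],
\qquad
\mFDR=\E\left[\frac{|\widehat S_0\cap S^c|}{|\widehat S_0|+1/q}\right].
\]
We can now state the main theorem, which is Theorem~1 of QLL.

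\begin{theorem}
\label{thm:main}
Under Condition~\ref{cond:ex}, $\FDR\le q$ and $\mFDR\le q$ for all $n$, $p$,
$d_1,\dots,d_p$ and all $q\in[0,1]$.
\end{theorem}

\begin{remark}
The proof gives a formula for each error rate. For knockoff+ it reads
\[
\FDR=\E\left[\frac{|\{j\in S^c:W_j\le-U\}|}{R(U)+1}\right],
\qquad
U=\min\Big\{t\in\cM:\frac{N(t)}{R(t)+1}\le q\Big\}.
\]
Hence the gap between $q$ and the FDR has only two sources: nonnull statistics
at or below $-U$, and the amount by which $N(U)/\{R(U)+1\}$ falls short of $q$.
The proof uses only that the law of $\bW$ is unchanged when one null sign is
flipped, so it applies equally to fixed-X and scalar model-X knockoffs.
\end{remark}

\begin{remark}
\label{rmk:compare}
The proof of Barber, Cand\`es and Samworth (2020, Appendix~A.1) has four steps.
\begin{enumerate}
\item[(a)] For each filter, bound the error proportion by $q$ times a ratio of
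positive to negative null counts.
\item[(b)] Define thresholds $T^{[j]}$, $j\in[p]$, by rerunning the filter with
$|W_j|$ in place of $W_j$, and flip the sign in the $j$th term of the ratio.
\item[(c)] Prove, by comparing counts, that $T^{[j]}=T^{[k]}$ whenever
$W_j,W_k\le-\min\{T^{[j]},T^{[k]}\}$ (their Lemma~6).
\item[(d)] Use (c) to bring the flipped terms to a common denominator, and
conclude that they sum to at most one.
\end{enumerate}
Our proof keeps the flip in (b) but applies it to the error proportion itself,
so (a) is not needed. A shift of the counts by one then expresses every flipped
term through the same threshold $U$. No thresholds remain to be compared as in
(c), and no denominators to be reconciled as in (d). In hindsight, $U$ is the
common value in their lemma. The saving does not come from assuming exact
symmetry: Section~\ref{sec:robust} obtains their bound for approximately
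symmetric signs from the same identity.
\end{remark}

\section{Constructing exchangeable scores}
\label{sec:scores}

\subsection{FPCA of the original curves}

QLL compute $\hat\mu_j$ and $\hat\phi_{jl}$ from the sample mean and sample
covariance operator of $X_{1j},\dots,X_{nj}$. This makes $\cD_1,\dots,\cD_n$
dependent. In particular $\sum_i\widehat\bxi_{ij}=\mathbf 0$, so
Condition~\ref{cond:ex} would force $\sum_i\check\bxi_{ij}=\mathbf 0$ almost
surely for null $j$, which Definition~\ref{def:ko} does not ensure. The next
example shows that (\ref{eq:row}) cannot take the place of
Condition~\ref{cond:ex}, even for these scores and exact knockoffs.

\begin{example}
\label{ex:circle}
On $\mathcal U=[0,1]$, let $X_j(u)=\sqrt2\cos(2\pi u-\theta_j)$ and
$\widetilde X_j(u)=\sqrt2\cos(2\pi u-\tilde\theta_j)$, where the $2p$ phases are
independent and uniform on $[0,2\pi)$. Let $Y$ be standard normal and
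independent of the phases. Then Definition~\ref{def:ko} holds and $S^c=[p]$.
Take $n=2$, $d_j=1$ and $\widetilde Y_i=Y_i$. Use FPCA of the original curves,
with the sign of $\hat\phi_{j1}$ fixed by any rule that depends only on the
$j$th sample covariance operator. With $\bar Y=(Y_1+Y_2)/2$, compare absolute
sample covariances:
\[
W_j=\Big|\sum_{i=1}^2\widehat\xi_{ij}(Y_i-\bar Y)\Big|
-\Big|\sum_{i=1}^2\check\xi_{ij}(Y_i-\bar Y)\Big|.
\]
\end{example}

\begin{proposition}
\label{prop:counter}
In Example~\ref{ex:circle}, (\ref{eq:row}) holds for every $p$. Nevertheless,
for each $q\in(0,1)$, both $\FDR$ and $\mFDR$ tend to $1$ as $p\to\infty$.
\end{proposition}

\subsection{FPCA of the pooled curves}

Condition~\ref{cond:ex} can be secured by pooling, a familiar device in
two-sample permutation tests; see, e.g., Najman and Svarc (2026,
Proposition~8.1). Let $\hat\mu_j$ and $\widehat\Sigma_j$ be the sample mean and
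sample covariance operator of the $2n$ curves
$X_{1j},\dots,X_{nj},\widetilde X_{1j},\dots,\widetilde X_{nj}$. Choose $d_j$
and the leading eigenfunctions $\hat\phi_{jl}$ by any rule that depends only on
$\widehat\Sigma_j$. We call the resulting scores (\ref{eq:scores})
\emph{pooled}.

\begin{proposition}
\label{prop:pool}
If $\widetilde\bX$ satisfies Definition~\ref{def:ko}, then the pooled scores
satisfy Condition~\ref{cond:ex}.
\end{proposition}

\section{Applications}
\label{sec:app}

Consider the scalar-on-function and function-on-function linear regression
models (SFLR and FFLR),
\[
Y=\sum_{j=1}^p\int_{\mathcal U}X_j(u)\beta_j(u)\,du+\varepsilon,
\qquad
Y(v)=\sum_{j=1}^p\int_{\mathcal U}X_j(u)\beta_j(u,v)\,du+\varepsilon(v),
\]
with $\varepsilon$ independent of $\bX$. Let $\widetilde Y_i$ be $Y_i$ in SFLR
and the vector of estimated scores of $Y_i$ in FFLR. Following QLL, minimize the
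group-lasso criterion
\begin{equation}
\label{eq:lasso}
\frac1{2n}\sum_{i=1}^n\Big\|\widetilde Y_i-\sum_{j=1}^p
\big(\bB_j^{\top}\widehat\bxi_{ij}+\bB_{j+p}^{\top}\check\bxi_{ij}\big)
\Big\|_2^2+\lambda\sum_{j=1}^{2p}\|\bB_j\|_{\mathrm F}
\end{equation}
over matrices of matching sizes, and set
$W_j=\|\widehat\bB_j\|_{\mathrm F}-\|\widehat\bB_{j+p}\|_{\mathrm F}$, where
$\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Among several minimizers, take
the one with least $\sum_j\|\bB_j\|_{\mathrm F}^2$. The parameter $\lambda\ge0$
may be fixed, or be any function of $\cD$ that is unchanged by swaps.

\begin{corollary}
\label{cor:reg}
In SFLR and FFLR, with functional model-X knockoffs and pooled scores,
$\FDR\le q$ and $\mFDR\le q$ for all $n$, $p$ and $q\in[0,1]$. The same bounds
hold with $S^c$ replaced by $\{j:\beta_j=0\}$.
\end{corollary}

This is the counterpart, for pooled scores, of Theorems~2 and~4 of QLL, and it
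does not need their Condition~2. We make no claim about the group lasso with
unpooled scores when Condition~\ref{cond:ex} fails.

\section*{References}
\begin{description}
\item Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery
rate via knockoffs, {\it The Annals of Statistics} {\bf 43}: 2055--2085.
\item Barber, R. F., Cand\`es, E. J. and Samworth, R. J. (2020). Robust
inference with knockoffs, {\it The Annals of Statistics} {\bf 48}: 1409--1431.
Numbering as in arXiv:1801.03896.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery
rate: a practical and powerful approach to multiple testing, {\it Journal of the
Royal Statistical Society: Series B} {\bf 57}: 289--300.
\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold:
`model-X' knockoffs for high dimensional controlled variable selection,
{\it Journal of the Royal Statistical Society: Series B} {\bf 80}: 551--577.
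\item Deng, M. and Fu, Y. (2026). The randomized BH procedure: a generalized
framework encompassing conformal and competition tests, arXiv:2607.07245.
\item Ferreira, J. A. and Zwinderman, A. H. (2006). On the Benjamini--Hochberg
method, {\it The Annals of Statistics} {\bf 34}: 1827--1849.
\item Hemerik, J. (2026). Multiple testing, arXiv:2606.26781.
\item Najman, F. A. and Svarc, M. (2026). Mixed Gaussian projections for
two-sample testing of functional data, arXiv:2608.06542.
\item Qiao, X., Long, M. and Li, Q. (2024). Functional knockoffs selection with
applications to functional data analysis in high dimensions, arXiv:2406.18189.
\item Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging
e-values for false discovery rate control, {\it Journal of the Royal Statistical
Society: Series B} {\bf 86}: 122--154.
\item Soloff, J. A. (2026). A local knockoff filter for controlling the boundary
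false discovery rate, arXiv:2612.00666.
\item Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence,
arXiv:2607.17084.
\end{description}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}
{\bf\large Supplementary Material}
\end{center}

Section~\ref{sec:proofs} proves the results of the paper, and
Section~\ref{sec:robust} derives the extension mentioned in
Remark~\ref{rmk:compare}.

\section{Technical proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

If $q=0$, then $\widehat S_1=\emptyset$ and $1/q=\infty$, so both error rates
vanish. Let $q>0$, fix $\delta\in\{0,1\}$ and put $c=(1-\delta)/q$. Rewrite
$T=T_\delta$, and define $U$, as
\begin{align*}
T&=\min\big\{t\in\cM:\ N(t)+1\le q\,(R(t)+c)\big\},\\
U&=\min\big\{t\in\cM:\ N(t)\le q\,(R(t)+1+c)\big\}.
\end{align*}

Fix $j\in S^c$, and let a prime mark a quantity computed from $\cD^{(j)}$, that
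is, after changing the sign of $W_j$. Then $\cM'=\cM$, and
\[
N'(t)=N(t)+1,\qquad R'(t)+1=R(t)\qquad\text{for }0<t\le W_j.
\]
For such $t$, the inequalities defining $T$ and $U'$ are thus the same. So
$T\le W_j$ if and only if $U'\le W_j$, and in that case $T=U'$. Therefore
\begin{equation}
\label{eq:flip}
\frac{I(W_j\ge T)}{R(T)+c}=\frac{I(W_j'\le-U')}{R'(U')+1+c},
\end{equation}
both sides being zero if $W_j\le0$. By Condition~\ref{cond:ex}, the primes can
be dropped on taking expectations. Summing over $j\in S^c$ gives
\[
\E\left[\frac{|\widehat S_\delta\cap S^c|}{|\widehat S_\delta|+c}\right]
=\E\left[\frac{|\{j\in S^c:W_j\le-U\}|}{R(U)+1+c}\right]
\le\E\left[\frac{N(U)}{R(U)+1+c}\right]\le q,
\]
by the definition of $U$ and $N(\infty)=0$. The left side is $\FDR$ for
$\delta=1$ and $\mFDR$ for $\delta=0$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

First, we find the law of the scores. In the orthonormal coordinates
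$\sqrt2\cos(2\pi u)$ and $\sqrt2\sin(2\pi u)$, the sampled curves are
independent uniform points on the unit circle. Let $\nu$ be the law of
$\cos\theta$ for $\theta$ uniform on $[0,2\pi)$. Almost surely,
\[
\hat\mu_j=\frac{X_{1j}+X_{2j}}2,\qquad
\hat\phi_{j1}=\pm\frac{X_{1j}-X_{2j}}{\|X_{1j}-X_{2j}\|},
\]
and these are orthogonal because $\|X_{1j}\|=\|X_{2j}\|$. Hence
$\check\xi_{ij}=\langle\widetilde X_{ij},\hat\phi_{j1}\rangle$. Given the
original curves, $B_j=\check\xi_{1j}$ and $C_j=\check\xi_{2j}$ are therefore
independent with law $\nu$. Next put $A_j=\widehat\xi_{1j}=-\widehat\xi_{2j}$.
Then
\[
|A_j|=\|X_{1j}-X_{2j}\|/2=|\sin\{(\theta_{1j}-\theta_{2j})/2\}|
\eqD|\cos\theta|.
\]
Exchanging the two subjects fixes $\hat\phi_{j1}$ and changes the sign of $A_j$.
So $A_j$ is symmetric, and it too has law $\nu$. Thus the $3p$ variables
$A_j,B_j,C_j$ are independent with law $\nu$, and independent of $(Y_1,Y_2)$. In
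particular, the $2p$ scores of either subject are i.i.d.\ and independent of the
response, which proves (\ref{eq:row}).

Second, we compare the two tails of $W_j$. The common factor $|Y_1-Y_2|/2$ is
almost surely positive and does not affect the selected sets. After removing it,
the statistics are the i.i.d.\ variables
\[
W_j=2|A_j|-|B_j-C_j|.
\]
As $x\downarrow0$, $\nu([1-x,1])$ is of order $x^{1/2}$ and $\nu([-x,x])$ is of
order $x$. Let $t=2-x$. If $A_j,B_j,C_j\ge1-x/3$, then $W_j\ge t$, so
$\pi_+=\pr(W_j\ge t)$ is at least a positive constant times $x^{3/2}$. If
$W_j\le-t$, then $|A_j|\le x/2$ and $|B_j|,|C_j|\ge1-x$, so
$\pi_-=\pr(W_j\le-t)=O(x^2)$. Fix $x\in(0,1)$ so small that $\pi_-<q\pi_+$.

By the law of large numbers, with probability tending to one as $p\to\infty$,
\[
1+N(t)\le qR(t)\qquad\text{and}\qquad R(t)\ge p\pi_+/2.
\]
On this event, the least element of $\cM\cap[t,\infty)$ has the same counts as
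$t$, so it is at least $T_\delta$. Hence $|\widehat S_\delta|\ge p\pi_+/2$ for
$\delta=0,1$. Every selected index is null, so both error rates tend to one.
\qed

\subsection{Proof of Proposition~\ref{prop:pool}}

The first step is Lemma~3.2 of Cand\`es et al.\ (2018) for a single swap, which
we prove for completeness. Fix $j\in S^c$ and bounded measurable functions $f$
and $g$. By Definition~\ref{def:ko}(ii) and the nullity of $j$,
$\E[g(Y)\mid\bX,\widetilde\bX]=\E[g(Y)\mid\bX]=h(X_{-j})$ for some $h$. Thus
\[
\E[f(\bX,\widetilde\bX)g(Y)]=\E[f(\bX,\widetilde\bX)h(X_{-j})].
\]
Exchanging $X_j$ with $\widetilde X_j$ fixes $X_{-j}$ and preserves the law of
$(\bX,\widetilde\bX)$. So the right side is unchanged when $f$ is composed with
this exchange. The exchange therefore preserves the law of
$(\bX,\widetilde\bX,Y)$. As the subjects are independent, performing it for all
of them preserves the law of the whole sample.

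This operation fixes every pooled $\hat\mu_k$ and $\widehat\Sigma_k$, hence
every $d_k$ and $\hat\phi_{kl}$, and it fixes the responses. By
(\ref{eq:scores}), it turns $\cD$ into $\cD^{(j)}$. Hence $\cD^{(j)}\eqD\cD$.
\qed

\subsection{Proof of Corollary~\ref{cor:reg}}

The minimizers of (\ref{eq:lasso}) form a nonempty closed convex set, so the one
of least norm is unique. Passing to $\cD^{(j)}$ only exchanges the roles of
$\bB_j$ and $\bB_{j+p}$ in (\ref{eq:lasso}). It therefore exchanges
$\widehat\bB_j$ with $\widehat\bB_{j+p}$ and fixes the other blocks.
Proposition~\ref{prop:pool} and Theorem~\ref{thm:main} now give the first claim.

If $\beta_j=0$, then $Y$ is a function of $(X_{-j},\varepsilon)$, with
$\varepsilon$ independent of $\bX$, so $j\in S^c$. Replacing $S^c$ by a subset
cannot increase either error rate. \qed

\section{Additional derivations}
\label{sec:robust}

We recover the bound of Barber, Cand\`es and Samworth (2020) for approximately
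symmetric signs. Let $V_j=(|W_j|,(W_k)_{k\ne j})$. In place of
Condition~\ref{cond:ex}, suppose that for some constant $\kappa$ and events
$E_j$,
\[
\pr(W_j>0,\,E_j\mid V_j)\le\kappa\,\pr(W_j<0\mid V_j),\qquad j\in S^c.
\]
Let $q>0$ and keep the notation of Section~\ref{pf:main}. The left side of
(\ref{eq:flip}) has the form $I(W_j>0)g_j(V_j)$ with $g_j\ge0$. Identity
(\ref{eq:flip}) holds for every vector $\bW$. Applied to $\bW'$, it gives
\[
I(W_j<0)\,g_j(V_j)=\frac{I(W_j\le-U)}{R(U)+1+c}.
\]
Multiplying the assumed inequality by $g_j(V_j)$, taking expectations and
summing over $j\in S^c$, we obtain
\[
\E\left[\frac{|\{j\in\widehat S_\delta\cap S^c:E_j\text{ occurs}\}|}
{|\widehat S_\delta|+c}\right]
\le\kappa\,\E\left[\frac{N(U)}{R(U)+1+c}\right]\le\kappa q .
\]

\end{document}
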